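# The Laws of Closure Under Stuttering Have No Finite Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

*Partial-order reduction relies on specifications being closed under stuttering. Păun and Chechik proposed to establish this by calculation, using laws of the form "if F₁, …, F_r are closed under stuttering, then so is G", whose variables stand for arbitrary formulas of linear-time temporal logic (LTL). They gave a short list of such laws.*

*We show that no finite list of valid laws derives all valid laws, even when every LTL equivalence may be used freely. For each n we construct a valid law of length O(n), with three variables and one compound premise, that cannot be derived from all valid laws of length at most n taken together. We also show that validity is EXPSPACE-complete for laws that assume each of their variables to be closed under stuttering. Some of these laws therefore need exponentially long proofs in any sound system whose proofs can be checked in polynomial time.*

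## 1 Introduction

A specification of a concurrent system should usually be indifferent to steps that change nothing. This requirement is called *closure under stuttering*. LTL formulas without the "next" operator always meet it, but the natural way to describe an event uses "next".

Păun and Chechik [7] addressed this difficulty with a calculus. They write ≪F≫ for the statement that F is closed under stuttering, and prove laws such as

> ≪A≫ ∧ ≪B≫ ⇒ ≪◇(¬A ∧ ∘A ∧ ∘B)≫.

They obtain further laws by instantiating known ones and rewriting with LTL equivalences, and they suggest giving the laws to a theorem prover. How far can such a calculus be taken? In particular, would some longer list of laws yield all the others?

When every premise is a variable, as above, the law just says that one formula is closed under stuttering. That case is well understood [8, 9]. But some useful templates, such as the chain patterns discussed in [2], are closed for some closed arguments and not for others. Passing from the closure of one such template to that of another requires a law with a compound premise.

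We show that a single compound premise rules out a finite calculus. Laws that do not follow from the much shorter ones appear at every scale, and deciding validity takes exponential space. Neither lower bound needs a complexity assumption.

Section 2 fixes notation. Section 3 defines derivations and states the theorems. Section 4 develops general properties of laws. Section 5 constructs the underivable laws, and Section 6 proves the complexity bounds. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

Formulas are built from Boolean variables and ⊤ using ¬, ∧, ∨, ⇒, ⇔, ∘ (next) and U (until). The operators ◇ and □, exclusive or ⊕, and the edge ↑A = ¬A ∧ ∘A are abbreviations.

A *state* assigns truth values to the variables under consideration. A *word* w = w₁w₂… is an infinite sequence of states, and w[i] is its suffix starting at position i. A *stuttering* of w is obtained by repeating one state at a time, finitely often and possibly never. A *descendant* of w is a stuttering of a suffix of w. The descendant relation is transitive.

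**Definition 1.** A word w is a *defect* of F at position d if repeating w_d once changes the truth value of F. The formula F is *closed*, written ≪F≫, if it has no defect.

This is the definition in [7]. Section 7 treats the variant in which infinitely many states may be repeated. Boolean connectives and U preserve closure.

We use three standard facts.

**Aperiodicity** (see [4]). For each formula F there is an m₀ with the following property. For all finite sequences u, v and all words z, the value of F on uvᵐz is the same for all m ≥ m₀.

**Automata** [13, 14]. A formula of length n has an equivalent Büchi automaton of size 2^{O(n)}. Inclusion between Büchi automata is decidable in polynomial space. When it fails, it fails on an ultimately periodic word.

**Primes.** There are at least 2^{k−1}/k primes up to 2ᵏ. This follows from Chebyshev's estimate 2ᵐ ≤ binom(2m, m) ≤ (2m)^{π(2m)}.

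## 3 Closure Under Stuttering and Laws

A *substitution* σ replaces variables by formulas, which may use any variables.

**Definition 2.** A *law* is an expression

> ≪F₁≫ ∧ … ∧ ≪F_r≫ ⇒ ≪G≫, with r ≥ 0.

It is *valid* if σG is closed for every σ that makes all the σF_j closed. It is *guarded* if ≪A≫ is a premise for each of its variables A. It is *plain* if it is guarded and has no other premises. A premise is *compound* if its formula is not a variable.

Theorem 1 and Properties 1–3 of [7] are plain laws. A valid guarded law that is not plain is

> ≪A≫ ∧ ≪◇(A ∧ ∘A ∧ ∘∘A)≫ ⇒ ≪◇(A ∧ ∘A)≫.

Its premises force ◇(A ∧ ∘A ∧ ∘∘A) to be equivalent to ◇A, and the formula in the conclusion lies between the two.

**Definition 3.** A law is *derivable* from a set 𝓛 of laws if there is a finite list of formulas, ending in its conclusion, in which each entry is one of the following:

1. a premise of the law;
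2. a formula LTL-equivalent to an earlier entry;
3. the conclusion of a substitution instance of a law in 𝓛, all of whose instantiated premises are earlier entries.

The idea behind our construction is to use repetition for writing. We regard a doubled state as a *mark*. A compound premise can forbid certain patterns of marks. If every sequence of a given shape can be marked in a forbidden way, then no sequence of that shape can occur, and a conclusion follows.

We arrange that each sequence has exactly one forbidden marking, and that placing any of its marks near the end requires counting modulo a prime. The prime depends on the length of the sequence. LTL formulas cannot do this counting on a long unmarked stretch, so the laws used in a derivation must do it. A short law turns out to handle too few primes.

**Theorem 1.** *For every n ≥ 1 there is a valid guarded law Λₙ of length O(n), with three variables and one compound premise, that is not derivable from the set consisting of*

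- *all valid plain laws, and*
- *all valid laws, guarded or not, with at most n distinct subformulas.*

*In particular, no finite set of valid laws derives all valid guarded laws.*

Since every law derives itself, the length O(n) is optimal up to a constant factor.

**Theorem 2.** *Validity of guarded laws is EXPSPACE-complete. Hardness holds with a fixed number of variables and one compound premise.*

## 4 Properties

### 4.1 Substitutions

The *trace* tr_σ(w) is the word whose i-th state gives each variable A the value of σA on w[i]. Thus w satisfies σF exactly when tr_σ(w) satisfies F.

**Property 1.** *Suppose that no suffix of w is a defect of any σA. Then repeating position d of w repeats position d of its trace.*

*Hence, if all σA are closed, every descendant of a trace is a trace, and σF is closed exactly when no trace is a defect of F.*

**Proof.** Let w′ be w with position d repeated. For i ≤ d, the word w′[i] is w[i] with one state repeated. For i > d, it is w[i−1]. ∎

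The next property supplies substitutions with prescribed traces.

**Property 2.** *Let 1 ≤ h ≤ ℓ and z = 1 2 … (h−1)(h … ℓ)^ω. There are closed formulas D₁, …, D_ℓ such that, on every word, one of the following holds:*

- *no D_j holds at any position;*
- *exactly one D_j holds at each position, and the sequence of these indices is a descendant of z.*

*Every descendant of z arises in this way.*

**Proof.** Take satisfiable, pairwise exclusive propositional formulas d₁, …, d_ℓ. Put g(j) = j+1 for j < ℓ and g(ℓ) = h. Define

> Z = □⋁_j (d_j ∧ ∘(d_j ∨ d_{g(j)})) ∧ ◇□⋁_j (d_j ∧ ∘d_{g(j)}),
>
> D_j = ¬Z U (Z ∧ d_j).

The formula Z holds exactly on the words that spell a descendant of z. Repeating a state affects neither conjunct, so Z and the D_j are closed.

If Z never holds, neither does any D_j. Otherwise Z holds from some first position on. The index sequence is then the sequence spelled from that position, preceded by copies of its first index. ∎

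**Property 3.** *A guarded law is valid exactly when every defect of its conclusion has a descendant that is a defect of a premise. This condition is decidable in exponential space.*

**Proof.** Let the law have length n. The defects of each of its formulas F form the language of a Büchi automaton of size 2^{O(n)}. It runs automata for F and ¬F together, and one of them reads a guessed state twice.

The words having a descendant that is a defect of a premise also have an automaton of size 2^{O(n)}. It skips a prefix and then simulates a defect automaton, reading finitely many states more than once. The condition is therefore an inclusion between automata of exponential size.

If the condition holds, the law is valid by Property 1. If it fails, it fails on some w = w₁…w_{h−1}(w_h…w_ℓ)^ω. Using Property 2, put

> σA = ⋁{D_j : A is true in w_j}.

These formulas are closed. Their traces are the descendants of w and possibly the constant all-false word, which is not a defect of any formula. By Property 1, σ makes all the premises closed but not the conclusion. ∎

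### 4.2 Marks

Fix a finite alphabet Γ. A *marked string* is a nonempty finite string over Γ whose adjacent letters differ, together with a set of marked positions. We interpret LTL on marked strings, with an atom for each letter and an atom *mk* for marks. At the last position, ∘θ is false.

Identify the letters of Γ and two further symbols ▷, ◁ with distinct states, and with propositional formulas that describe these states. The *code* of a marked string is the word consisting of ▷, then the string with its marked letters doubled, then ◁^ω.

For each formula φ about marked strings there is a formula ⌈φ⌉, of length O(|φ|), that holds exactly on the codes of the models of φ. To define it, let x range over Γ and put

> In = ⋁_x x,  Triple = ⋁_x (x ∧ ∘x ∧ ∘∘x),  E = ⋁_x ↑x.

In a code, E holds exactly at the positions just before the one or two copies of each letter of the string. Let the translation † commute with ⊤ and the Boolean connectives, and set

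> x† = ∘x,
>
> mk† = ⋁_x (∘x ∧ ∘∘x),
>
> (∘θ)† = ∘(¬E U (E ∧ θ†)),
>
> (θ U η)† = (E ⇒ θ†) U (E ∧ η†).

By induction, θ† holds at the j-th E-position exactly when θ holds at position j of the string. So we can take

> ⌈φ⌉ = ▷ ∧ ∘(In ∧ ((In ∧ ¬Triple) U □◁)) ∧ φ†.

Let Λ(φ, ψ) be the guarded law whose only compound premise is ≪⌈φ⌉≫ and whose conclusion is ≪⌈ψ ∧ □¬mk⌉≫.

**Property 4.** *Λ(φ, ψ) is valid exactly when every unmarked model of ψ has a marking that satisfies φ.*

**Proof.** Every model of a formula ⌈θ⌉ is a defect of it, because repeating ▷ falsifies it. Every defect of ⌈θ⌉ has a model of ⌈θ⌉ among its descendants.

By Property 3, the law is therefore valid exactly when the code of each unmarked model of ψ has a descendant satisfying ⌈φ⌉. The codes among these descendants are the codes of the markings of that model. ∎

### 4.3 From a Defect of the Conclusion to a Defect of a Premise

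Fix a valid law with premises F₁, …, F_r and conclusion G. It need not be guarded. Fix also an arbitrary substitution σ. We describe a procedure that turns an eventually constant defect of σG into a defect of some σF_j.

Let S be the set of subformulas of the law. A *type* is a subset of S. The type of a word y is

> tp(y) = {H ∈ S : y satisfies σH}.

Write q → q′ if q respects ⊤ and the Boolean connectives and, for formulas in S,

- ∘H ∈ q exactly when H ∈ q′;
- H U H′ ∈ q exactly when H′ ∈ q, or both H ∈ q and H U H′ ∈ q′.

We always have tp(y) → tp(y[2]).

Let w = w₁…w_ℓ e^ω be a defect of σG at position d. Then d ≤ ℓ. Put π_i = tp(w[i]) ∩ {F₁, …, F_r}. For i = 1, …, ℓ define two sets of types.

- **Good_i** contains q if q ∩ {F₁, …, F_r} = π_i and, when i > 1, some q′ ∈ Safe_{i−1} satisfies q′ → q.
- **Safe_i** contains q if there is an eventually constant infinite sequence q = q₀, q₁, … in Good_i with q_{j+1} → q_j for all j.

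All members of such a sequence belong to Safe_i. For i > 1, both sets are determined by π_i and Safe_{i−1}.

An *expansion of level i* is a tuple (m_i, …, m_ℓ) of positive integers. It stands for the word w_i^{m_i} … w_ℓ^{m_ℓ} e^ω. The empty tuple has level ℓ+1 and stands for e^ω. An expansion is *basic* if all its entries are 1, except that m_d may be 2. An expansion of level i ≤ ℓ is *unsafe* if its type is outside Safe_i.

**Property 5.** *Some basic expansion is unsafe.*

**Proof.** Suppose not. We construct a substitution that refutes the law.

For each i and each q ∈ Safe_i, fix a sequence witnessing its membership. If i > 1, also fix a predecessor q′ ∈ Safe_{i−1} with q′ → q.

We assign a type τ(y) to every expansion y, by recursion on the length of the tuple, so that τ(y) ∈ Safe_i at each level i ≤ ℓ.

- If y is basic, let τ(y) = tp(y).
- If (1, y) is not basic, then y is nonempty. Let τ(1, y) be the fixed predecessor of τ(y).
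- For given y, these clauses define τ(m, y) for m = 1 and possibly m = 2. For larger m, follow the fixed witnessing sequence of the last type so defined.

For nonempty y, let y⁻ be the expansion obtained by removing the first state. The construction gives τ(y) → τ(y⁻). We fixed finitely many witnessing sequences, each eventually constant. Hence there is an R ≥ 3 such that τ(y) is unchanged when all entries above R are replaced by R.

Apply Property 2 to z = 1 2 … ℓ (ℓ+1)^ω. Each word x then determines an expansion ex(x), namely the run lengths of the indices at most ℓ in its index sequence. If there are no such indices, ex(x) is empty.

An LTL formula in the D_j can say that successive runs have given lengths below R, or length at least R. Consequently there is a substitution ρ such that, for each variable A of the law,

> x satisfies ρA exactly when A ∈ τ(ex(x)).

The same equivalence holds for every H ∈ S. If ex(x) is empty, this is because tr_ρ(x) = tr_σ(e^ω). Otherwise it follows from τ(y) → τ(y⁻), by induction on the sum of the entries and then on H.

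Whether F_j ∈ τ(y) depends only on the level of y. So ρF_j is equivalent to a Boolean combination of the D_i, and is closed.

Now take a word with index sequence z, and the same word with position d repeated. Their expansions are basic, and stand for w and for w with position d repeated. Hence ρG distinguishes them. This contradicts the validity of the law. ∎

**The search.** Start from an unsafe expansion y of level i. The types tp(w_iᵐ y), for m ≥ 0, are linked by →. They are eventually constant by aperiodicity. Since y is unsafe, one of them lies outside Good_i. Take the least such m and replace y by w_iᵐ y.

If y and w[i] now disagree on some σF_j, stop. Otherwise the definition of Good_i gives i > 1 and tp(w_{i−1}y) ∉ Safe_{i−1}. Continue at level i−1 from w_{i−1}y.

The search stops at level 1 at the latest. We will use two facts about it.

**(S1)** Its output is a stuttering of a suffix of w that disagrees with this suffix on some σF_j. Every sequence of single repetitions leading from the suffix to the output therefore passes through a defect of σF_j.

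**(S2)** Its action at level i changes only the entry m_i. This action is determined by the current expansion, w[i] and Good_i.

## 5 Laws and Counters

This section proves Theorem 1. Fix n and put k = 2n+4. There are at least 2^{k−1}/k ≥ 2ⁿ+2 primes up to 2ᵏ.

### 5.1 The Law Λₙ

Let Γ = {a, b, c, #}. Three variables suffice to represent Γ, ▷ and ◁. A *cell* is the string C = (abc)ᵏ#, of length L = 3k+1.

The *mask* of a cell is 1 if its # is marked, and 0 otherwise. At any other position, the *bit* is the exclusive or of the mark and the mask. The bits at the a-positions, most significant first, form the *a-register*. The b-register and c-register are defined likewise. The three registers and the mask determine the marks, and conversely.

For N ≥ 1, let μ_N be the marking of Cᴺ in which cell i, for 0 ≤ i < N, has the following contents.

| Field | Value |
|---|---|
| a-register | α = (N−1) mod 2ᵏ |
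| b-register | i mod 2ᵏ |
| c-register | i mod (α+1) |
| mask | 1 exactly when the c-register is 0 |

These markings can be defined by a formula of length O(k). Use the abbreviations

> mask = ¬# U (# ∧ mk),
>
> bit = mk ⊕ mask,
>
> next = ∘ᴸ bit,
>
> all(θ) = θ U #,
>
> each(θ) = θ ∧ □((# ∧ ∘⊤) ⇒ ∘θ),
>
> wrap = all(a ⇒ (bit ⇔ ∘∘bit)),
>
> inc(x) = all(x ⇒ (next ⇔ (bit ⊕ ∘all(x ⇒ bit)))).

At the start of a cell, wrap says that the a-register equals the c-register. The formula inc(x) says that the x-register increases by one modulo 2ᵏ in the next cell: a bit flips exactly when all less significant bits are 1.

Let ψ = each(a ∧ ∘(b ∧ ∘(c ∧ … ∘#))), where the argument spells C. Its models are the markings of the strings Cᴺ. Let φ be the conjunction of ψ and the following formulas:

> all((b ∨ c) ⇒ ¬bit),
>
> each(mask ⇔ all(c ⇒ ¬bit)),
>
> each(∘ᴸ⊤ ⇒ (all(a ⇒ (next ⇔ bit)) ∧ inc(b))),
>
> each((∘ᴸ⊤ ∧ wrap) ⇒ all(c ⇒ ¬next)),
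>
> each((∘ᴸ⊤ ∧ ¬wrap) ⇒ inc(c)),
>
> each(¬∘ᴸ⊤ ⇒ all(a ⇒ (bit ⇔ ∘bit))).

They initialize the counters, fix the masks, update the registers, and equate the a-register with the b-register in the last cell. The models of φ are thus exactly the μ_N.

Put **Λₙ = Λ(φ, ψ)**. It has length O(n), and it is valid by Property 4.

The purpose of the mask is to make every position vary with the c-register.

**Property 6.** *Let M ≥ 1, and let p < 2ᵏ be an odd prime that does not divide M. Fix a position ξ by its distance from the end of the string. There are arbitrarily large N ≡ p (mod 2ᵏM) for which μ_N leaves ξ unmarked.*

**Proof.** The position lies in cell N−i, for some fixed i. For N in the given class, this cell has a-register p−1 and b-register (p−i) mod 2ᵏ. Its c-register is (N−i) mod p. Since p is coprime to 2ᵏM, the c-register takes every value below p for arbitrarily large N.

If ξ is an a-position or b-position, its bit is fixed, and we choose N so that the mask equals this bit. If ξ is the #, we choose c-register 1. If ξ is a c-position, at least one of the values 1 and 2 has bit 0 at ξ, and both give mask 0. ∎

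### 5.2 An Invariant of Derivations

Suppose that Λₙ has a derivation from the laws listed in Theorem 1. We may assume that its entries use only the three variables of Λₙ, since substituting one of them for all other variables preserves derivations.

Call a word *live* if the code of some μ_N is among its descendants. Equivalently, from its last ▷ onward it is the code of a marking of some Cᴺ whose marks all belong to μ_N. A live word is *t-critical* if N < t or one of its last t cells contains a mark.

Three observations follow from the definitions:

- a word with a live descendant is live;
- a word with a t-critical suffix is t-critical;
- a t-critical word is t′-critical for all t′ ≥ t.

**Definition 4.** A formula is *confined* if there is a t ≥ 1 such that all its eventually constant defects are t-critical.

*The premises of Λₙ are confined.* Variables have no defects. A defect of ⌈φ⌉ is the code of some μ_N, possibly with one mark removed. Any 2^{k+1} consecutive cells of μ_N include two whose # is marked. So t = 2^{k+1} works.

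*The conclusion of Λₙ is not confined.* Each word ▷Cᴺ◁^ω is a defect of it, and this word is not t-critical when N ≥ t.

*Equivalence preserves confinement,* because equivalent formulas have the same defects.

*Valid plain laws preserve confinement.* The conclusion G of such a law is closed, as the identity substitution shows. By Property 1, each defect w of σG has a suffix that is a defect of some σA. Suppose that all σA are confined, with a common t, and that w is eventually constant. Then this suffix is t-critical, and so is w.

It remains to treat the short laws.

### 5.3 Short Laws Preserve the Invariant

**Property 7.** *Consider a valid law with at most n distinct subformulas, premises F₁, …, F_r and conclusion G. If all σF_j are confined, then σG is confined.*

**Proof.** Choose a common t for the premises. Choose a common aperiodicity threshold m₀ ≥ 1 for the formulas σH with H ∈ S. Put t′ = t + 2m₀. Suppose that w is an eventually constant defect of σG, at position d, that is not t′-critical.

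By Property 5 and (S1), some descendant of w is a defect of some σF_j. That descendant is eventually constant, hence live, and so w is live. Thus w has at least t′ cells, and its last t′ cells are unmarked. Call the last t cells the *window*.

*Step 1: lengthening the defect.* The 2m₀ cells before the window form two groups of m₀ cells, and one group avoids d. We can therefore write

> w = v C^{m₀} z,

where d lies in v or z, the last ▷ lies in v, and the window lies in z. For m ≥ 0, put

> w⟨m⟩ = v Cᵐ C^{m₀} z.

Apply aperiodicity both with and without the repetition at d. It shows that w⟨m⟩ is a defect of σG at the corresponding position, which we still call d.

Now form the sets of Section 4.3 for w⟨m⟩, with tail ◁^ω. By aperiodicity, the values π_i along v do not depend on m, and all inserted cells carry one and the same sequence of values. The values along C^{m₀}z do not depend on m either.

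The set Safe_i at the end of vCᵐ is therefore fᵐ(X), for a fixed set X of types and a fixed map f on sets of types. There are at most 2^{2ⁿ} sets of types. Hence fᵐ(X) is eventually periodic, with a period M ≤ 2^{2ⁿ}. For large m, the sets Good_i and Safe_i in the window depend only on m mod M.

*Step 2: choosing a prime.* The number M has at most 2ⁿ distinct prime factors. So some odd prime p < 2ᵏ does not divide M.

Let 𝒩 consist of all sufficiently large N ≡ p (mod 2ᵏM). For N ∈ 𝒩, let W_N be the word w⟨m⟩ that has N cells after its last ▷. We identify the windows of these words with one another. They all carry the same sets Good_i and Safe_i.

*Step 3: running the search.* For each N ∈ 𝒩, run the search on W_N from an unsafe basic expansion, which exists by Property 5. Let P_N be the set of window positions that are repeated in the output.

If an unsafe basic expansion starts in the window for one N, it does so for all N, and we use the same one each time. By (S2), P_N is then independent of N. Otherwise every search starts to the left of the window, and P_N ⊆ {d}.

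In both cases there is a window position ξ such that, for every N ∈ 𝒩, either P_N is empty or ξ ∈ P_N.

*Step 4: the contradiction.* By Property 6, choose N ∈ 𝒩 such that μ_N leaves ξ unmarked. The output of the search is a stuttering of a suffix y of W_N. Go from y to the output by single repetitions, starting with ξ if P_N is nonempty. By (S1), some word on the way is a defect of some σF_j. It is eventually constant, so it must be t-critical.

If y contains no ▷, none of these words is live. Otherwise each of them has N ≥ t cells after its last ▷. A word with no repetition in the window is not t-critical. Every other word on the way repeats ξ, which μ_N does not mark, so it is not live. Thus no word on the way is t-critical, a contradiction. ∎

**Proof of Theorem 1.** By Section 5.2 and Property 7, every entry of the supposed derivation is confined. Its last entry, the conclusion of Λₙ, is not. So there is no derivation. For the final assertion, take n larger than the lengths of all laws in the given finite set. ∎

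## 6 Laws and Exponential Space

Marks can also select positions that are exponentially far apart. This lets a law check a long computation.

**Proof of Theorem 2.** Property 3 gives the upper bound. For hardness, fix a deterministic one-tape machine that decides a language in space O(2ᵏ) on inputs of length k. By padding, some such language is EXPSPACE-complete.

After tape compression, and apart from finitely many inputs, we may write configurations as strings of exactly 2ᵏ symbols over a fixed alphabet Δ. The control state is attached to the scanned symbol. Each configuration starts with a separator ¢ that is never scanned, and a halting configuration repeats forever. The concatenation y₀y₁… of the configurations then satisfies

> y_{i+2ᵏ+1} = f(y_i, y_{i+1}, y_{i+2})  (∗)

for a fixed function f.

Let Γ consist of two copies of the disjoint union of {0, 1} and Δ. Our formulas ignore the difference between the copies, which serves only to let adjacent letters differ. An *entry* consists of k address bits followed by a symbol of Δ.

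Given an input of length k, let ψ say the following:

- the string is a sequence of entries;
- the addresses start at 0, increase by one modulo 2ᵏ, and end at 2ᵏ−1;
- ¢ occurs exactly at address 0;
- the first 2ᵏ symbols form the initial configuration;
- an accepting state occurs.

This takes length O(k). The format and the counter are expressed as in Section 5.1. The input is listed by nesting the operator ¬Δ U (Δ ∧ ·), where Δ denotes the disjunction of its symbols. A formula of constant length then requires blanks up to the next ¢ or the end.

Let φ first require that all entries have the same marks on their address bits:

> □((¬Δ ∧ ∘^{k+1}⊤) ⇒ (mk ⇔ ∘^{k+1}mk)).

Call an entry *selected* if its marks spell its own address, that is, if (mk ⇔ 1) U Δ holds at its start. In a model of ψ, successive selected entries are then exactly 2ᵏ entries apart.

Let φ also say that there are successive selected entries i and i′ such that y_{i′+1} exists and differs from f(y_i, y_{i+1}, y_{i+2}). One "until" finds i′ from i, and a constant number of uses of ∘ᵏ or ∘^{k+1} locates the symbols. So φ has length O(k).

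An unmarked model of ψ has a marking satisfying φ exactly when it violates (∗). A model of ψ with no violation exists exactly when the machine accepts. By Property 4, Λ(φ, ψ) is valid exactly when the machine rejects. This law is computable in polynomial time, has length O(k), and uses a number of variables that depends only on the machine. Since EXPSPACE is closed under complement, hardness follows. ∎

The linear length of the reduction gives a bound for proof methods beyond those of Definition 3.

**Corollary.** *For every sound proof system for laws whose proofs are checkable in polynomial time, there is an ε > 0 such that infinitely many valid guarded laws Λ have no proof shorter than 2^{ε|Λ|}.*

**Proof.** By the space hierarchy theorem, some language is decidable in space O(2ᵏ) but not in space O(2^{k/2}). Apply the reduction to this language. If the claim failed for a sufficiently small ε, enumerating and checking all short proofs would decide the language in space O(2^{k/2}). ∎

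## 7 Discussion and Related Work

**Infinite stuttering.** Much of the literature uses a stronger notion of closure, in which infinitely many states may be repeated, each finitely often. Theorem 1, the hardness part of Theorem 2, and the Corollary also hold for that notion. Three points need checking.

1. A valid law Λ(φ, ψ) remains valid. Strongly closed premises are closed, so the instantiated conclusion is closed. Every model of a formula ⌈θ⌉ is a defect, so Property 1 shows that this conclusion is unsatisfiable, hence strongly closed.
2. The counterexamples in Properties 4 and 5 need Property 2 only with a loop of length one. In that case Z and the D_j are strongly closed. Each instantiated premise is unsatisfiable or equivalent to a Boolean combination of the D_j, so it is strongly closed too.
3. A plain law that is valid for the stronger notion has a closed conclusion, which is all that Section 5.2 uses.

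**Individual formulas.** For the stronger notion, Peled and Wilke [8] proved that every closed formula has an equivalent without "next". Etessami [5] studied the size of this translation. It follows from [8] that, for this notion, the laws for ⊤, ¬, ∧ and U derive all valid plain laws. One compound premise is thus exactly where a finite basis ceases to exist.

Peled, Wilke and Wolper [9] showed that closure of a single formula is PSPACE-complete, and Michaud and Duret-Lutz [6] developed practical tests. The automata in Property 3 follow this line of work. We know of no earlier study of bases for closure laws with compound premises, or of the complexity of their validity.

**Admissible rules.** Closure laws resemble admissible rules, which preserve theoremhood under all substitutions. Rybakov proved that admissibility in LTL is decidable [12], and Babenyshev and Rybakov gave a basis [1]. Rybakov also showed that the admissible rules of intuitionistic logic have no finite basis [11]. Our derivations already have all LTL equivalences available, and the predicate to be preserved is closure under stuttering.

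**Methods.** Defeating a finite axiom system with a prime that it cannot handle is an idea from the theory of regular identities [3, 10]. Here it applies although LTL itself is aperiodic. The periodicity enters through the sets Safe_i, which take all stutterings into account.

Types and their local consistency conditions are standard [14]. The reduction in Section 6 adapts the method of Sistla, Vardi and Wolper [13] for quantified temporal logic, with stuttering in the role of a quantified proposition.

## 8 Summary and Conclusion

The calculus of Păun and Chechik cannot be made complete for closure laws by adding finitely many valid laws. Even all valid plain laws, all LTL equivalences and all valid laws of length at most n leave out a three-variable law of length O(n). Guarded laws do have a complete semantic test, Property 3, and their validity problem is EXPSPACE-complete.

These lower bounds concern laws with a compound premise, and they do not affect the plain laws used for the event patterns in [7]. Theorem 1 allows unguarded laws in derivations, but our decision procedure covers only guarded laws under Definition 1.
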